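# A Complete Algorithm for Combining Time-Ordered Experiments under Linear Assumptions on Outcome Means

Claude

*Autonomous unpublished manuscript*

## Abstract

When a causal graph does not identify a joint treatment effect from the available experiments, analysts add assumptions about outcome means, such as no interaction, no effect modification or parallel trends. These assumptions are usually analyzed one at a time, and a failed derivation settles nothing. We give a sound and complete identification algorithm for a language that contains all three. The setting is longitudinal: discrete variables with a positive distribution occur in a known order, each may affect every later one, and the outcomes come last. The input is any pattern of hidden confounding, any additive decomposition of the outcome means, any finite list of homogeneous linear equations among nested regressions, and any collection of experiments that each record an initial segment of the variables. The algorithm either returns a formula valid on all finite domains or certifies that the query is not identifiable on some finite domains. It uses singly exponentially many arithmetic operations in general, and polynomially many for joint effects whose only assumption is a decomposition into components of bounded order. Every returned formula has a multiply robust estimator. An example shows that completeness fails if directed edges may also be excluded.

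## 1. Introduction

Jung, Tian & Bareinboim (2023) asked when the effect of a combination of treatments can be computed from experiments that each randomize only some of them. They gave sufficient graphical criteria and doubly robust estimators. A graph, however, cannot say *how* a hidden cause enters the outcome, and this often decides the question.

**Example 1 (Shared confounder).** Two drugs $X_1,X_2$ were tested in separate trials. Unrecorded disease severity $U$ affects the use of both drugs and the outcome $Y$, so the graph does not identify the joint effect. Suppose that severity only shifts the outcome, so that the mean of $Y$ is $f(X_1,X_2)+g(U)$. Then the two trials identify the joint effect, however the drugs interact (Sec. 3). ■

**Example 2 (Shared confounder and effect modifier).** Add a third drug with its own trial. Its use is driven by a separate hidden trait, which also modifies its effect. The three trials identify the joint effect if this drug is chosen first, but not if it is chosen last. In the second case an observational study restores identification (Sec. 5). ■

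For graphical assumptions, complete algorithms have replaced such case-by-case reasoning. We provide the counterpart for linear assumptions on outcome means in time-ordered models. Specifically:

1. We define a language of *nested regressions* that expresses joint effects, interaction contrasts and common assumptions on the mean scale.
2. We give a criterion that is necessary and sufficient for identifiability over all finite domains, when no directed edge among the time-ordered variables is excluded (Thm. 1). Whenever a query is identifiable, finitely many averages and linear combinations compute it.
3. We bound the cost of the criterion (Thm. 2) and construct multiply robust estimators (Thm. 3).
4. We show that, once directed edges are excluded, an identifiable joint effect may have no formula of this kind (Prop. 1).

Proofs are in Appendix A.

### 1.1. Related Work

**Graphical Identification.** Identification from a graph is solved for observational data (Tian & Pearl, 2002; Shpitser & Pearl, 2006), for arbitrary experiments (Lee et al., 2019; Kivva et al., 2022), and for ancestral margins of experiments (Lee & Shpitser, 2020). Do-calculus is incomplete for arbitrary margins (Kivva et al., 2026). These works allow missing directed edges, which we do not. They do not allow restrictions on the form of the outcome mean.

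**Assumptions on the Mean Scale.** Joint effects have been identified under additive Gaussian noise (Saengkyongam & Silva, 2020; see Jeunen et al., 2022, for the reverse problem), under additive confounding (Gimenez & Rothenhäusler, 2022), and for outcomes that add up over treatments with separate confounders (Kekić et al., 2025). Other lines of work use structural nested mean models (Robins, 1994), equal confounding of two outcomes (Sofer et al., 2016; Ghassami et al., 2022), or parallel trends (Renson et al., 2023). Each treats a particular family of assumptions.

Closest in method is Bravo-Hermsdorff et al. (2023). They use a linear system to characterize identification by products and ratios of densities in factor models. Their formulas do not average over variables, which is the main difficulty here. Duarte et al. (2024) handle general constraints by polynomial programming, for one fixed domain and data distribution. We know of no earlier complete algorithm for the class of assumptions treated here.

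Two of our tools are adapted from elsewhere. Removing differences backward in time is Robins's (1994) "blip-down" idea. Lemma A.5 uses hidden signs on a tree, as in parity constructions for hedges (Shpitser & Pearl, 2006), and is close in spirit to Evans's (2018) dimension theorem.

## 2. Preliminaries

**Notations.** The variables $V_1,\dots,V_n$ are listed in time order and identified with $[n]=\{1,\dots,n\}$. We set $\max\emptyset=0$. Each $V_t$ has a finite domain $\Omega_t$ with a reference level $0$, and $\Omega=\prod_t\Omega_t$. For a function $\theta$ on $\Omega$, $R_t\theta$ is $\theta$ with $v_t$ set to $0$. We write $R_T=\prod_{t\in T}R_t$ and $\Delta_T=\prod_{t\in T}(I-R_t)$. The sets $T_{<t}$ and $T_{>t}$ are the parts of $T$ before and after $t$, and $T^t:=T_{>t}\cup\{t\}$.

**Structural Causal Models.** The latent variables $U=(U_k)$ are independent, and each has a specified set of children in $[n]$. Each $V_t$ is an arbitrary function of $V_{<t}$, its latent parents and private noise. The outcomes $Y_1,\dots,Y_\kappa$ have no children. Given $V=v$ and $U=u$, they are drawn from an arbitrary joint law with means

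$$\mathbb E[Y_a\mid v,u]=\sum_j\beta_{aj}\,f_j(v_{A_j},u_{L_j}).$$

The rational coefficients $\beta_{aj}$ and the argument sets $A_j,L_j$ are specified. The integrable *components* $f_j$ are unknown. Two causes that share no component do not interact. An unrestricted outcome has a single component.

**Assumption 1 (Positivity).** $P(V=v)>0$ for all $v\in\Omega$.

**Kernels and Regressions.** Let $\Gamma$ be the graph joining two variables that share a latent parent. For $S\subseteq[n]$, let $\mathcal E_S(v)$ be the event that, for every $t\in S$, the mechanism of $V_t$ returns $v_t$ on input $v_{<t}$. Under $do(v_Z)$, the event $V=v$ is $\mathcal E_{[n]\setminus Z}(v)$.

For a connected set $D$ of $\Gamma$ with last element $t$, define a *kernel* and its averaging operator by

$$p_D(v_t\mid v_{<t})=\frac{P(\mathcal E_D(v))}{P(\mathcal E_{D\setminus t}(v))},\qquad P_D\theta(v)=\sum_{w}p_D(w\mid v_{<t})\,\theta(v_{<t},w,v_{>t}).$$

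Let $D_t(S)$ be the connected component of $t$ in $\Gamma[S\cap[t]]$. Different connected components use disjoint latents, which gives the factorization of Tian & Pearl (2002):

$$P(\mathcal E_S(v))=\prod_{t\in S}p_{D_t(S)}(v_t\mid v_{<t}).\tag{1}$$

Define $m_{j,S}(v)=\mathbb E[f_j(v_{A_j},U_{L_j})\mid\mathcal E_S(v)]$. Let $C_j(S)$ be the union of the connected components of $\Gamma[S]$ that contain a child of a latent in $L_j$. Call $C$ *anchored* for $j$ if $C_j(C)=C$. By the same independence,

$$m_{j,S}=m_{j,C}\ \text{ for }C=C_j(S),\qquad m_{j,C}\text{ depends only on the coordinates in }A_j\cup[\max C].\tag{2}$$

If $C$ is anchored and $t=\max C\notin A_j$, the events $\mathcal E_C(v)$ partition $\mathcal E_{C\setminus t}(v)$ as $v_t$ varies. Hence

$$P_{D_t(C)}\,m_{j,C}=m_{j,\,C_j(C\setminus t)}.\tag{3}$$

## 3. Combining Two Experiments

Example 1 shows the idea. Write $g_C$ for the regression $m_{j,C}$ of the component $g$, and $\mu_i$ for $\mathbb E[Y\mid V=v]$ in the trial of $X_i$. Then

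$$\mu_1=f+g_{\{2\}},\qquad \mu_2=f+g_{\{1\}},\qquad P_{\{2\}}g_{\{2\}}=g_\emptyset .$$

The joint effect is $\psi=f+g_\emptyset$. Since $g_{\{1\}}$ does not depend on $x_2$, the trials determine the differences of $g_{\{2\}}$ in $x_2$. Those differences determine the change $g_\emptyset-g_{\{2\}}$ caused by averaging over $x_2$. The result is

$$\psi=\mu_2+P_{\{2\}}(\mu_1-\mu_2).$$

In general, the change caused by averaging over a variable is known to the extent that differences in that variable are known. The next section turns this rule into an algorithm and shows that no other rule is needed.

## 4. Combining Multiple Experiments

**Definition 1 (Nested regression).** A *nested regression* is an expression built from the functions $m_{j,S}$ by rational linear combinations and the operators $P_D$ and $R_t$.

The joint effect of $X\subseteq[n]$ is a nested regression. With $S=[n]\setminus X=\{t_1<\dots<t_\ell\}$, Eq. (1) gives

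$$\mathbb E[Y_a\mid do(x)]=P_{D_{t_1}(S)}\cdots P_{D_{t_\ell}(S)}\sum_j\beta_{aj}m_{j,S}.\tag{4}$$

Applying $\Delta_T$ to (4) gives the interaction contrasts. Many assumptions also equate nested regressions:

- *No modification by $V_s$ of the contrast of $\theta$ in $V_t$:* $\Delta_{\{s,t\}}\theta=0$.
- *Parallel trends,* for one binary treatment and outcomes $f_1,f_2$ before and after it: $R_1(m_{2,\emptyset}-m_{1,\emptyset})=R_1(m_{2,\{1\}}-m_{1,\{1\}})$.
- *Equal confounding* of two outcomes: $m_{1,\{1\}}-m_{1,\emptyset}=m_{2,\{1\}}-m_{2,\emptyset}$.

**Task MS (Identification under mean-scale assumptions).**

- **Input:** A model structure as in Sec. 2; finitely many assumptions $\theta\equiv0$, where each $\theta$ is a nested regression; and finitely many studies. Study $e$ randomizes a set $Z_e$, possibly empty, over all its levels. It records $V_1,\dots,V_{h_e}$ and, if $h_e=n$, a chosen set of outcomes.
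- **Query:** A nested regression $q$.

The query is *identifiable* if, on all finite domains, any two positive models that satisfy the input and induce the same distribution in every study have the same function $q$.

Study $e$ reveals the kernels $p_{D_t([n]\setminus Z_e)}$ for $t\in[h_e]\setminus Z_e$. For each recorded outcome it also reveals $\mu_{e,a}=\sum_j\beta_{aj}m_{j,[n]\setminus Z_e}$. We call these kernels and regressions *observed*.

### 4.1. A Complete Criterion

We first rewrite the task in a form that does not mention the domains.

**Definition 2 (System).** A *system* consists of:

- a finite set $N$ of nodes, each with a *scope* $\mathrm{sc}(c)\subseteq[n]$;
- a subspace $\mathcal L\subseteq\mathbb R^N$;
- labelled arcs $c\to c'$, where each label $D$ has a *time* $t$, and $t\notin\mathrm{sc}(c')$ for every arc with that label.

A *solution* on given domains assigns to each label weights $p_D(\cdot\mid v_{<t})$ that sum to one and may be negative. It also gives a function $m:\Omega\to\mathcal L$ such that $m_c$ depends only on the coordinates in $\mathrm{sc}(c)$, and $m_{c'}=P_Dm_c$ for every arc $c\to c'$ labelled $D$.

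The system of a task is built in four steps.

1. **Nodes.** Take all subexpressions of the assumptions, the observed regressions and the query, writing each $m_{j,S}$ as $m_{j,C_j(S)}$. Whenever the regression on the left of (3) is a node, add the one on the right.
2. **Scopes.** The scope of $m_{j,C}$ is given by (2). A linear combination has the union of the scopes of its terms. For $D$ with last element $t$, set $\mathrm{sc}(P_D\theta)=(\mathrm{sc}(\theta)\cup[t-1])\setminus t$. Set $\mathrm{sc}(R_t\theta)=\mathrm{sc}(\theta)\setminus t$.
3. **Arcs and equations.** Each instance of (3) and each subexpression $P_D\theta$ gives an arc labelled by its connected set. The subspace $\mathcal L$ is cut out by the assumptions and by the definitions of the linear combinations.
4. **Reference levels.** Let $\Lambda$ be the set of $t$ for which $R_t$ occurs in the task. If $\Lambda\ne\emptyset$, replace each node $c$ by copies $(c,\sigma)$ for $\sigma\subseteq\Lambda$. The copy stands for $R_\sigma c$ and has scope $\mathrm{sc}(c)\setminus\sigma$.
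   - Impose every equation for every $\sigma$. Also impose $(R_t\theta,\sigma)=(\theta,\sigma\cup t)$ and $(c,\sigma)=(c,\sigma\cap\mathrm{sc}(c))$.
   - Replace an arc $c\to c'$ with label $D$ and time $t$ by one arc for each $\sigma\not\ni t$, with tail $(c,\sigma)$, label $(D,\sigma_{<t})$ and time $t$.
   - If $t\notin\Lambda$, its head is $(c',\sigma)$. If $t\in\Lambda$, its head is a new node equated to $2(c',\sigma)-(c,\sigma\cup t)$, with the union of these two scopes.

Every model of the task gives a solution. In Step 4, the weights of $(D,\sigma)$ are $p_D$ if $t\notin\Lambda$ and $2p_D-\delta_0$ if $t\in\Lambda$, evaluated with the coordinates in $\sigma$ set to $0$. Here $\delta_0$ is the point mass at $0$. This choice keeps the reference level at positive probability in our counterexamples.

A node or label is *observed* if it is an observed regression or kernel, or a copy of one. The query node is $q$, or $(q,\emptyset)$ after Step 4.

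For $k\in\mathbb R^N$ and a label $D$, let $\tau_Dk=(k_c)$ and $\partial_Dk=(k_{c'}-k_c)$, both indexed by the arcs $c\to c'$ labelled $D$.

**Definition 3 (Difference criterion).** For $T\subseteq[n]$, define two subspaces of $\mathbb R^N$.

The space $F_T$ consists of the $k\in\mathcal L$ such that

- (a) $k_c=0$ unless $T\subseteq\mathrm{sc}(c)$;
- (b) $\partial_Dk\in\tau_DF_{T^t}$ for every label $D$ with time $t\notin T$.

The space $K_T$ consists of the $k\in F_T$ such that

- (c) $k_c=0$ for every observed node $c$;
- (d) $\partial_Dk\in\tau_DK_{T^t}$ for every observed label $D$ with time $t\notin T$.

The *difference criterion* holds if $k_q=0$ for all $k\in K_\emptyset$.

The recursion is well founded, because for $t\notin T$ the set $T^t$ has larger weight than $T$, where the weight of $T$ is $\sum_{s\in T}2^s$. Informally, $F_T$ contains the values that the differences $\Delta_Tm$ can take, and $K_T$ is the part that the data leave undetermined.

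**Theorem 1 (Soundness and completeness).** *For Task MS under Assumption 1, the following are equivalent.*

1. *The query $q$ is identifiable.*
2. *The difference criterion holds.*
3. *One fixed expression equals $q$ in every positive model of the task, on all finite domains. It is built from the observed regressions by linear combinations, the operators $R_t$, and the operators $P_D$ of observed kernels.*

If the domain sizes are fixed in advance, or some directed edges among the $V_t$ are known to be absent, the formula remains valid. Necessity is not claimed in those cases. Our counterexamples use large domains and may use every directed edge.

**Theorem 2 (Cost).** *For a task of size $s$, the criterion can be decided with $2^{O(n)}\mathrm{poly}(s)$ arithmetic operations. The same bound covers writing the formula as a straight-line program. Suppose that the query is a joint effect (4) and the list of assumptions is empty, so that the components are the only restriction. Then $2^{O(n)}$ can be replaced by*

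$$(n+1)\Big(1+n\sum_{j:\,A_j\ne[n]}2^{|A_j|}\Big).$$

The second bound is polynomial when every component has $O(\log n)$ observed arguments or all of them. It places no limit on the latent arguments, the confounding or the studies.

### 4.2. Estimators

Write the formula of Thm. 1 as a sequence of regression steps $i=1,2,\dots$. Step $i$ regresses a response $G_i$ on a history $H_i$ in a study $e_i$. There are two kinds of step.

- The response is an outcome, and $H_i=V$.
- The step applies $P_D$ at time $t$, and $H_i=V_{<t}$. The response $G_i(\theta)$ is a known linear function of the earlier regressions. It is evaluated at $V_{\le t}$ and at fixed values $z$ of the later coordinates.

Let $\theta_0=(\theta_{0,i})$ be the true regressions. The query at a given point is $\ell(\theta_0)$ for a known linear map $\ell$.

**Definition 4 (Nuisances).** For a candidate $\theta$, put $\delta_i(\theta)=\mathbb E_{e_i}[G_i(\theta)\mid H_i]-\theta_i$. Put $\langle a,b\rangle_i=\mathbb E_{e_i}\sum_za(H_i,z)b(H_i,z)$. The *weights* $\pi_{0,i}$ are the unique functions with

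$$\ell(\theta_0)-\ell(\theta)=\sum_i\langle\pi_{0,i},\delta_i(\theta)\rangle_i\quad\text{for all }\theta.\tag{5}$$

With $\widehat{\mathbb E}_e$ the sample mean in study $e$, the debiased estimator is

$$T^{dml}=\ell(\hat\theta)+\sum_i\widehat{\mathbb E}_{e_i}\sum_z\hat\pi_i\,\{G_i(\hat\theta)-\hat\theta_i\}.$$

**Theorem 3 (Error analysis).** *Suppose that the criterion and Assumption 1 hold, and that $\hat\theta,\hat\pi$ are fitted on separate, independent samples. Conditionally on them,*

$$T^{dml}-\ell(\theta_0)=\sum_e\xi_e+\sum_i\langle\hat\pi_i-\pi_{0,i},\,\delta_i(\hat\theta)\rangle_i,$$

*where $\xi_e$ is a centered sample mean from study $e$. The bias is therefore at most $\sum_i\|\hat\pi_i-\pi_{0,i}\|_i\|\delta_i(\hat\theta)\|_i$. It is zero if, at every step, $\hat\pi_i=\pi_{0,i}$ or $\delta_i(\hat\theta)=0$.*

This is the usual product-bias argument (Rotnitzky et al., 2017; Chernozhukov et al., 2018). By Thm. 1, it applies to every identifiable instance of the task.

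## 5. Examples and Limits

**Earlier formulas.** Take $V=(C_1,X_1,W,X_2)$ and one component whose latents affect only $X_2$. Let the trial of $X_1$ stop at $W$. Then (4) uses only observed quantities, and it is the two-experiment adjustment formula of Jung et al. (2023).

Next take $n\ge2$ treatments with separate confounders and components $f_j(X_j,U_j)$, as in Kekić et al. (2025). Let $\mu_0$ denote the observational regression. Then $\psi=\sum_j\mu_j-(n-1)\mu_0$. The criterion shows that $\mu_0$ cannot be dropped. There are no arcs, and the values $m_{j,\{j\}}=1$, $m_{j,\emptyset}=1-n$ make every $\mu_j$ with $j\geq1$ zero but make $\psi$ nonzero.

**Example 2.** The mean of $Y$ is $f(X_1,X_2,X_3)+h(X_i,U')+g(U)$. Here $U'$ affects only $X_i$, and $U$ affects the other two drugs. All trials record everything.

If $i=1$, Eqs. (2) and (3) give

$$\psi=\phi+P_{\{2\}}P_{\{2,3\}}(\mu_1-\phi),\qquad \phi=\mu_3+P_{\{3\}}(\mu_2-\mu_3).$$

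If $i=3$, the observed regressions are

$$\mu_1=f+h_{\{3\}}+g_{\{2\}},\qquad\mu_2=f+h_{\{3\}}+g_{\{1\}},\qquad\mu_3=f+h_\emptyset+g_{\{1,2\}}.$$

Set $f=-1$, $h_{\{3\}}=g_{\{1,2\}}=1$, and the remaining component regressions to zero. This vector lies in $K_{\{2\}}$ and in $K_\emptyset$, and its query coordinate is $-1$. So the effect is not identifiable. With an observational study added,

$$\psi=\mu_3-\mu_0+\mu_2+P_{\{2\}}(\mu_1-\mu_2).$$

**Excluded edges.** Theorem 1 does not extend to models in which directed edges are known to be absent.

**Proposition 1.** *Let three treatments have no directed edges among them. Let $U$ affect $X_1,X_2$, let $U'$ affect $X_3$, and let the mean of $Y$ be*

$$g(U)+h_1(X_1,X_3,U')+h_2(X_2,X_3,U').$$

*The joint effect is identifiable from the three single-treatment trials, each recording everything. However, no expression of the form in Thm. 1(3) equals it in all positive models.*

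## 6. Conclusions

For time-ordered models with no excluded edges, identification under linear assumptions on outcome means reduces to a recursion on subspaces. The recursion returns a formula whenever the query is identifiable on all finite domains, and every such formula has a multiply robust estimator. We have not treated necessity for fixed domain sizes, the efficiency of the estimators, or their empirical performance. Proposition 1 shows that a complete theory with excluded edges would need formulas of a different kind.

## References

- Bravo-Hermsdorff, G., Watson, D., Yu, J., Zeitler, J., and Silva, R. Intervention generalization: A view from factor graph models. *NeurIPS*, 2023.
- Chernozhukov, V., et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.
- Duarte, G., Finkelstein, N., Knox, D., Mummolo, J., and Shpitser, I. An automated approach to causal inference in discrete settings. *JASA*, 2024.
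- Evans, R. J. Margins of discrete Bayesian networks. *Annals of Statistics*, 2018.
- Ghassami, A., et al. Combining experimental and observational data for identification and estimation of long-term causal effects. arXiv:2201.10743, 2022.
- Gimenez, J. R. and Rothenhäusler, D. Causal aggregation: Estimation and inference of causal effects by constraint-based data fusion. *JMLR*, 2022.
- Jeunen, O., Gilligan-Lee, C., Mehrotra, R., and Lalmas, M. Disentangling causal effects from sets of interventions in the presence of unobserved confounders. *NeurIPS*, 2022.
- Jung, Y., Tian, J., and Bareinboim, E. Estimating joint treatment effects by combining multiple experiments. *ICML*, 2023.
- Kekić, A., Garrido Mejia, S. H., and Schölkopf, B. Learning joint interventional effects from single-variable interventions in additive models. *ICML*, 2025.
- Kivva, Y., Mokhtarian, E., Etesami, J., and Kiyavash, N. Revisiting the general identifiability problem. *UAI*, 2022.
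- Kivva, Y., Novik, A., and Kiyavash, N. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916, 2026.
- Lee, J. J. R. and Shpitser, I. Identification methods with arbitrary interventional distributions as inputs. arXiv:2004.01157, 2020.
- Lee, S., Correa, J., and Bareinboim, E. General identifiability with arbitrary surrogate experiments. *UAI*, 2019.
- Renson, A., Hudgens, M., Keil, A., Zivich, P., and Aiello, A. Identifying and estimating effects of sustained interventions under parallel trends assumptions. *Biometrics*, 2023.
- Robins, J. M. Correcting for non-compliance in randomized trials using structural nested mean models. *Communications in Statistics*, 1994.
- Rotnitzky, A., Robins, J., and Babino, L. On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582, 2017.
- Saengkyongam, S. and Silva, R. Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. *UAI*, 2020.
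- Shpitser, I. and Pearl, J. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.
- Sofer, T., Richardson, D., Colicino, E., Schwartz, J., and Tchetgen Tchetgen, E. On negative outcome control of unobserved confounding as a generalization of difference-in-differences. *Statistical Science*, 2016.
- Tian, J. and Pearl, J. A general identification condition for causal effects. *AAAI*, 2002.

## A. Proofs

"Induction on $T$" means induction from larger to smaller weight, so that a statement for $T^t$ may be used to prove it for $T$.

### A.1. Preliminaries

**Lemma A.1.** *In any system, $T\subseteq T'$ implies $F_{T'}\subseteq F_T$.*

*Proof.* Use induction on $T$, for all $T'\supseteq T$ at once. Let $k\in F_{T'}$. Condition (a) for $T$ is immediate. Consider a label $D$ with time $t\notin T$.

If $t\notin T'$, then $\partial_Dk\in\tau_DF_{(T')^t}\subseteq\tau_DF_{T^t}$ by induction.

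If $t\in T'$, then (a) makes $k$ vanish on the heads of the arcs labelled $D$, so $\partial_Dk=-\tau_Dk$. Since $T^t\subseteq T'$, induction gives $k\in F_{T^t}$. Thus (b) holds in both cases. □

**Lemma A.2.** *For every solution $m$ and every label $D$ with time $t\notin T$,*

$$\partial_D\Delta_Tm=\Delta_{T_{<t}}(P_D-I)\,\tau_D\Delta_{T^t}m.\tag{6}$$

*Moreover, $\Delta_Tm(v)\in F_T$ for all $T$ and $v$.*

*Proof.* The arcs give $\partial_Dm=(P_D-I)\tau_Dm$. The weights sum to one, so $(P_D-I)R_t=0$, and $m$ may be replaced by $(I-R_t)m$ on the right. The weights do not depend on later coordinates, so $P_D$ commutes with $\Delta_{T_{>t}}$. Applying $\Delta_T$ gives (6).

Clearly $\Delta_Tm(v)$ lies in $\mathcal L$ and satisfies (a). By (6), $\partial_D\Delta_Tm(v)$ is a linear combination of values of $\tau_D\Delta_{T^t}m$. Induction on $T$ gives (b). □

### A.2. Proof of Theorem 1: (2) ⇒ (3) ⇒ (1)

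Let $m$ be the solution given by a model. We show by induction on $T$ that the coordinates of $\Delta_Tm$ in $F_T/K_T$ are fixed expressions of the form in (3).

Consider the linear map on $F_T$ that sends $k$ to two lists:

- the observed coordinates of $k$;
- the classes $\partial_Dk$ modulo $\tau_DK_{T^t}$, for the observed labels with time $t\notin T$.

Its kernel is $K_T$. So the class of $k$ modulo $K_T$ is a fixed linear function of these lists.

Take $k=\Delta_Tm(v)$. The first list consists of differences of observed regressions, possibly evaluated at reference levels. By (6), each entry of the second list is obtained by applying $\Delta_{T_{<t}}(P_D-I)$ to a fixed linear image of $\Delta_{T^t}m$ modulo $K_{T^t}$. That image has the required form by induction, and $D$ is observed.

For a label $(D,\sigma)$ from Step 4, the function being averaged does not depend on the coordinates in $\sigma$. On such functions the operator of the label equals $R_\sigma P_D$ or $R_\sigma(2P_D-R_t)$, which is again of the permitted form. This completes the induction.

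If the criterion holds, $k\mapsto k_q$ factors through $F_\emptyset/K_\emptyset$, which proves (3). Statement (3) implies (1), because the study distributions determine the observed kernels and regressions. □

### A.3. Proof of Theorem 1: (1) ⇒ (2)

We first turn a vector in $K_\emptyset$ into two solutions of the system, and then turn the solutions into causal models.

**Lemma A.3 (Every feasible vector is attained).** *For any system there are finite domains, each a cube of signs, with the following property. For every $\epsilon\in(0,1)$ there are positive kernels with $\big||\Omega_t|\,p_D-1\big|\le\epsilon$ under which every $k\in F_\emptyset$ is a value of some solution.*

*Proof.* Define the domains in time order. Let $I_t$ be the set of pairs $(D,u)$, where $D$ is a label with time $t$ and $u\in\Omega_{<t}$. Let $\Omega_t=\{\pm1\}^{I_t\cup\{\star\}}$, and put

$$p_D(b\mid u)=\big(1+\epsilon\,b_{(D,u)}\big)/|\Omega_t|.$$

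We prove the following claim by induction on $t=0,\dots,n$.

> For all $T\subseteq\{t+1,\dots,n\}$, $k\in F_T$ and $v^\circ\in\Omega_{\le t}$, there is $m:\Omega_{\le t}\to F_T$ with $m(v^\circ)=k$ that respects the scopes and satisfies all arcs with time at most $t$.

For $t=0$, take the constant $k$. Let $t\ge1$ and write $v^\circ=(u^\circ,b^\circ)$. The claim for $t-1$, applied to $(T,k,u^\circ)$, gives a function $m^0$.

Fix $i=(D,u)\in I_t$. Since $m^0(u)\in F_T$, condition (b) supplies $k^i\in F_{T\cup t}$ with $\tau_Dk^i=\partial_Dm^0(u)$. The claim for $t-1$, applied to $(T\cup t,k^i,u)$, gives a function $m^i$. Define

$$\varphi_i(b)=\frac{b_i-b^\circ_ib^\circ_\star b_\star}{\epsilon},\qquad m(u,b)=m^0(u)+\sum_{i\in I_t}\varphi_i(b)\,m^i(u).$$

We check the required properties.

- Every $\varphi_i$ vanishes at $b^\circ$, so $m(v^\circ)=k$.
- The values of $m$ lie in $F_T$ by Lemma A.1.
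- If $t\notin\mathrm{sc}(c)$, then $m^i_c=0$ by (a). Hence the scopes are respected.
- Arcs with earlier times hold for each fixed $b$, by linearity.

Finally, the mean of $\varphi_i$ under $p_D(\cdot\mid u)$ is $1$ if $i=(D,u)$ and $0$ otherwise. So for an arc $c\to c'$ labelled $D$ with time $t$,

$$P_Dm_c(u)=m^0_c(u)+k^{(D,u)}_c=m^0_{c'}(u)=m_{c'}(u,b).$$

This proves the claim. The case $t=n$ is the lemma. □

**Lemma A.4 (Two solutions).** *Suppose that the criterion fails. Then there are sign-cube domains on which, for every $\epsilon\in(0,1)$, the system has two solutions with kernels as in Lemma A.3. The two solutions agree on observed nodes and observed labels, and they differ on the query node.*

*Proof.* Form a twin system from two copies of all nodes and arcs. The copies share each observed label, while each unobserved label is duplicated. The subspace consists of the pairs $(k,k')\in\mathcal L\times\mathcal L$ that agree on observed nodes. Write $F^{\rm tw}_T$ for the spaces of Def. 3 in this system. We show by induction on $T$ that

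$$k\in F_T\ \Rightarrow\ (k,k)\in F^{\rm tw}_T,\qquad\quad k\in K_T\ \Rightarrow\ (k,0)\in F^{\rm tw}_T.$$

Only condition (b) needs checking. For the first implication, let $k'\in F_{T^t}$ witness (b) for $k$. Then $(k',k')$ is a witness in the twin system.

For the second implication there are three cases.

- For an observed label, use $(k',0)$, where $k'\in K_{T^t}$ is given by (d).
- For the first copy of an unobserved label, use $(k',k')$, where $k'\in F_{T^t}$ is given by (b).
- For the second copy of an unobserved label, use $0$.

Now take $k\in K_\emptyset$ with $k_q\ne0$, and apply Lemma A.3 to $(k,0)$ in the twin system. The two halves of the resulting solution are as required. □

**Lemma A.5 (Realization).** *Fix finite domains, positive laws $\rho_t$ on $\Omega_t$, and functions $\chi_t:\Omega_t\to\{\pm1\}$ with $\rho_t$-mean zero. There is $\epsilon_0>0$ with the following property. Suppose that we are given:*

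- *kernels $p_D$ for all connected $D$, with $|p_D/\rho_{\max D}-1|\le\epsilon_0$;*
- *functions $m_{j,C}$ on a family of anchored sets closed under the step in (3), which have the scopes in (2) and satisfy (3).*

*Then some positive model with the specified latent structure and bounded components has these kernels and regressions.*

*Proof.* Let $\bar{\mathbb E}_t$ denote averaging of $v_t$ under $\rho_t$. Put $Q_S=\prod_{t\in S}p_{D_t(S)}/\rho_t$. This function is multiplicative over the connected components of $\Gamma[S]$. With $t=\max S$, it depends only on $v_{\le t}$, and $\bar{\mathbb E}_tQ_S=Q_{S\setminus t}$.

*Step 1: expanding the kernels.* A *packing* of $S$ is a family, possibly empty, of disjoint connected subsets of $S$. Define $w_B$ for connected $B$ recursively, by requiring

$$Q_S=\sum_{\text{packings }\mathcal P\text{ of }S}\ \prod_{B\in\mathcal P}w_B\tag{7}$$

for connected $S$. Both sides are multiplicative over connected components, so (7) holds for all $S$. Each $w_B$ depends only on $v_{\le t}$, where $t=\max B$. It tends to zero uniformly as $\epsilon_0\to0$.

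We also have $\bar{\mathbb E}_tw_B=0$. To see this, apply $\bar{\mathbb E}_t$ to (7) with $S=B$. The left side becomes $Q_{B\setminus t}$, which is the sum over the packings that avoid $t$. Any remaining packing other than $\{B\}$ has exactly one factor depending on $v_t$, and that factor has mean zero by induction on $|B|$.

*Step 2: expanding the regressions.* Extend the given functions to all anchored sets. For a missing $C\neq\emptyset$, set $m_{j,C}=m_{j,C_j(C\setminus\max C)}$. Set $m_{j,\emptyset}=0$ if it is missing. This preserves (2) and (3).

Define $r_{j,B}$ for anchored $B$ recursively, by requiring

$$Q_S\,m_{j,C_j(S)}=\sum_{\text{anchored }B\subseteq S}r_{j,B}\,Q_{S\setminus B}\tag{8}$$

for anchored $S$. Every anchored subset of $S$ lies in $C_j(S)$, so multiplicativity extends (8) to all $S$. The function $r_{j,B}$ depends only on the coordinates in $A_j\cup[\max B]$.

If $t=\max B\notin A_j$, then $\bar{\mathbb E}_tr_{j,B}=0$. To see this, apply $\bar{\mathbb E}_t$ to (8) with $S=B$. By (3), the left side becomes $Q_{B\setminus t}\,m_{j,C_j(B\setminus t)}$. By (8) for $B\setminus t$, the terms indexed by sets avoiding $t$ give the same value. The terms indexed by proper subsets containing $t$ have mean zero by induction.

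*Step 3: building the model.* A *gadget* consists of a nonempty set $B$ with last element $t$, a tree, and a weight $\omega(v_{\le t})$ with $\bar{\mathbb E}_t\omega=0$. We use two types.

- For each connected $B$, take a spanning tree of $\Gamma[B]$ and the weight $w_B$.
- For each $j$, each anchored $B\ne\emptyset$ and each value $a$ of $V_{A_j}$, take a tree on $B\cup\{*\}$. Its edges are edges of $\Gamma$, or join $*$ to a child of a latent in $L_j$. Such a tree exists because $B$ is anchored. The weight is $r_{j,B}/M$ with $a$ substituted for $v_{A_j}$, multiplied by $\chi_t(v_t)\chi_t(a_t)$ if $t\in A_j$. This weight has mean zero in $v_t$, and it equals $r_{j,B}/M$ when $v_{A_j}=a$.

Give each edge of each tree an independent uniform sign. Store it in a latent parent of both ends or, for an edge at $*$, in a latent of $L_j$ that is a parent of the other end. Let $s_{g,i}$ be the product of the signs at vertex $i$ of gadget $g$.

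Let $\gamma$ be the reciprocal of twice the number of gadgets. For a gadget on $B$, set

$$\phi_{g,i}=\gamma\chi_i(v_i)\quad(i\in B\setminus t),\qquad\phi_{g,t}=\omega\Big/\prod_{i\in B\setminus t}\phi_{g,i}.$$

Choose $\epsilon_0$ small, and then $M$ large, so that all $|\phi_{g,i}|\le\gamma$. Define

$$P(V_i=v_i\mid v_{<i},U)=\rho_i(v_i)\Big(1+\sum_{g\ni i}s_{g,i}\,\phi_{g,i}(v)\Big),\qquad f_j=r_{j,\emptyset}+M\sum_{B,a}\mathbb 1\{v_{A_j}=a\}\,s_{(j,B,a),*}.$$

Each $\phi_{g,i}$ depends only on $v_{\le i}$ and has mean zero in $v_i$. So these are valid, positive mechanisms. Each $f_j$ has the permitted arguments.

Expand the product of the mechanisms over $i\in S$. In each term, every vertex selects at most one gadget. If a nonempty proper subset of the vertices of a tree selects its gadget, some edge sign appears exactly once, and the term has mean zero. Only fully selected gadgets survive, and each contributes its weight. A gadget of the second type is fully selected only when $f_j$ supplies the vertex $*$. By (7) and (8),

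$$P(\mathcal E_S)=Q_S\prod_{i\in S}\rho_i,\qquad\mathbb E[f_j\mathbb 1_{\mathcal E_S}]=Q_S\,m_{j,C_j(S)}\prod_{i\in S}\rho_i .$$

The model therefore has the prescribed kernels and regressions. □

*Completion of the proof.* Suppose that the criterion fails. Take the two solutions of Lemma A.4, on domains $\Omega'_t$.

First we undo Step 4 in each solution.

- For $t\notin\Lambda$, let $\Omega_t=\Omega'_t$. Let $\rho_t$ be uniform, and let $\chi_t(b)=b_\star$.
- For $t\in\Lambda$, add a new level $0$ to $\Omega'_t$. Let $\rho_t$ put mass $1/2$ on $0$ and spread the rest uniformly. Let $\chi_t$ be $1$ at $0$ and $-1$ elsewhere.

For $v\in\Omega$, let $\sigma(v)=\{t\in\Lambda:v_t=0\}$. Let $v'$ be $v$ with each of these zeros replaced by a fixed element of $\Omega'_t$. Define $m_c(v)=m_{(c,\sigma(v))}(v')$.

For a label $D$ with time $t$, let $p'$ be the kernel of $(D,\sigma(v)_{<t})$ at $v'_{<t}$. Define $p_D(\cdot\mid v_{<t})$ to be $p'$ if $t\notin\Lambda$, and $\frac12\delta_0+\frac12p'$ if $t\in\Lambda$. Give every connected set that is not a label the kernel $\rho_{\max D}$.

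The equations of Step 4 show that these functions respect the scopes, satisfy the linear equations, and obey $m_{R_t\theta}=R_tm_\theta$. Arcs with $t\notin\Lambda$ hold directly. For an arc $c\to c'$ with $t\in\Lambda$, write $\sigma=\sigma(v)\setminus t$. Evaluating at $v'$ gives

$$P_Dm_c(v)=\tfrac12m_{(c,\sigma\cup t)}+\tfrac12\big(2m_{(c',\sigma)}-m_{(c,\sigma\cup t)}\big)=m_{c'}(v).$$

The domains do not depend on $\epsilon$, so we may take $\epsilon\le\epsilon_0$. Lemma A.5 then gives two positive models. By induction on expressions, each node equals the corresponding nested regression of its model. Both models thus satisfy the assumptions. They share all observed kernels and regressions, and they differ on $q$.

It remains to match the full study distributions. In both models, replace $f_j$ by $\eta f_j$ for one small $\eta>0$. This preserves the assumptions, which are homogeneous. Draw $y\in\{\pm1\}^\kappa$ with probability

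$$2^{-\kappa}\Big(1+\sum_ay_a\sum_j\beta_{aj}f_j(v,u)\Big).$$

This is a valid law for small $\eta$, and it has the required means. In study $e$, the law of the recorded $V_t$ is determined by observed kernels, by (1). If $O$ is the set of recorded outcomes, their law given $V=v$ is $2^{-|O|}\big(1+\sum_{a\in O}y_a\mu_{e,a}(v)\big)$. The two models therefore agree in every study, and $q$ is not identifiable. □

### A.4. Proof of Theorem 2

The system has size $2^{|\Lambda|}\mathrm{poly}(s)$, and there are $2^n$ sets $T$. For each set, Gaussian elimination computes $F_T$, $K_T$ and the linear maps of Sec. A.2 from those of sets of larger weight. This proves the first bound.

For the second bound, $\Lambda=\emptyset$. Conditions (b) and (d) for a label with time $t$ follow from (a), unless $T_{>t}$ lies in the scope of an endpoint of one of its arcs. We skip the conditions that follow from (a). Call a set *needed* if it is $\emptyset$ or the remaining recursion reaches it from $\emptyset$.

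A nonempty needed set has the form $T'\cup t$, with $t$ earlier than all elements of $T'$. It has one of two types.

1. It comes from an arc (3). Then $T'\subseteq A_j$ and $t\notin A_j$ for some $j$. There are at most $n\alpha$ such sets, where $\alpha=\sum_{j:A_j\neq[n]}2^{|A_j|}$.
2. It comes from an arc of (4). Then $T'\subseteq X$ and $t\notin X$.

By induction along the recursion, every upper part $T_{>t}$ of a needed set is needed. So in the second type, $T'$ is needed. It is either empty or has its least element in $X$, in which case it has the first type. The total number of needed sets is at most $1+n\alpha+n(1+n\alpha)=(n+1)(1+n\alpha)$. □

### A.5. Proof of Theorem 3

The map $\theta-\theta_0\mapsto(\delta_i(\theta))_i$ is linear and block triangular, with diagonal blocks $-I$. It is therefore invertible. Every history has positive probability in its study, so each $\langle\cdot,\cdot\rangle_i$ is an inner product. Hence the weights in (5) exist and are unique.

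Conditioning on $H_i$ gives

$$\mathbb E[T^{dml}]=\ell(\hat\theta)+\sum_i\langle\hat\pi_i,\delta_i(\hat\theta)\rangle_i .$$

Subtract $\ell(\theta_0)$, using (5) with $\theta=\hat\theta$. The difference $T^{dml}-\mathbb E[T^{dml}]$ is a sum of centered sample means. The bound on the bias follows from the Cauchy–Schwarz inequality. □

### A.6. Proof of Proposition 1

*Identifiability.* Take two positive models that agree in the three trials. They share the law of $(X_1,X_2)$, which the third trial reveals. Let $G(x_1,x_2)$ be the difference between their values of $\mathbb E[g\mid X_1=x_1,X_2=x_2]$.

The components $h_1,h_2$ contribute equally to $\mu_1$ and $\mu_2$. Comparing these two regressions gives $\mathbb E[G\mid X_1=x_1]=\mathbb E[G\mid X_2=x_2]$ for all $x_1,x_2$. Both sides therefore equal $\mathbb EG$.

The third trial gives $G+d_1(x_1,x_3)+d_2(x_2,x_3)=0$, where $d_i$ is the difference between the two values of $\mathbb E\,h_i(x_i,x_3,U')$. So $G-\mathbb EG$ is the sum of a function of $x_1$ and a function of $x_2$. It is also orthogonal to every such sum, and hence it is zero. The two joint effects differ by $\mathbb EG+d_1+d_2=0$.

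*No fixed formula.* Each $P_D$ and $R_t$ is a contraction in the supremum norm. So any fixed expression as in Thm. 1(3) is bounded by a constant multiple of $\max_i\|\mu_i\|_\infty$, uniformly over models.

Let $U=(U_1,U_2)$ be a pair of uniform signs with correlation $c\in(0,1)$. Let $U'$ be an independent uniform sign, and let $(X_1,X_2,X_3)=(U_1,U_2,U')$. Take

$$g=U_1-U_2,\qquad h_1=-x_1(1-x_3U'),\qquad h_2=x_2(1-x_3U').$$

Then $\mu_1=-(1-c)x_2$, $\mu_2=(1-c)x_1$ and $\mu_3=0$, while the joint effect is $x_2-x_1$. Letting $c\to1$ contradicts the bound. □
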